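\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\mf}{\mathfrak}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}

\title{Affine Completeness for Arbitrary Regions\\ Is Independent of ZFC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the first-order logic of inclusion and convexity over all regular open subsets of $\R^n$, $n\geq 2$. Bounded plane regions, and rational polytopes in two and three dimensions, are known to be determined up to affine equivalence by the formulas they satisfy. We show that the same statement for arbitrary regions is independent of ZFC, if ZFC is consistent, and that so is its restriction to convex plane regions. The unrestricted statement does not depend on the dimension. It is equivalent to its restriction to convex regions of $\R^3$, and to the assertion that second-order equivalent finitely generated groups are isomorphic. Our main tool is an exact description of the quantifier hierarchy: with symbols for the Boolean operations in the language and $k\geq1$, the $\Sigma_{k+1}$ formulas define precisely the affine-invariant $\Sigma^1_k$ relations. Two blocks of quantifiers never suffice to determine all regions. Three suffice if $V=L$, exactly $j+3$ are needed in the canonical inner model with $j$ Woodin cardinals, and under projective determinacy the whole language is not enough.
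\end{abstract}

\noindent\textbf{Keywords:} spatial logic $\cdot$ affine geometry $\cdot$ convexity $\cdot$ independence

\section{Introduction}

\paragraph{History and motivation} For Klein, a geometry studies those properties of figures that a given group of transformations leaves unchanged. Region-based spatial logics are named on the same principle. The logic of inclusion and convexity is called affine because affine transformations preserve both primitives, so that affine-equivalent regions satisfy the same formulas. The logic captures affine geometry only if the converse holds too, and several of the main results in the area are instances of this converse. Davis, Gotts and Cohn \cite{DGC} proved that two inequivalent bounded plane regions can be told apart by a network of topological and convexity constraints. Pratt \cite{Pratt} proved that each tuple of rational polygons satisfies an \emph{affine-complete} formula, one whose solutions are all affine equivalent. Trybus used the formulas behind this result to axiomatise the rational plane \cite{Trybus16}, and later obtained affine-complete formulas for rational polytopes in three dimensions \cite{Trybus26}.

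\paragraph{Choosing the regions} Each of these theorems concerns regions of a special kind. The usual general notion of a region is that of a regular open set. Such sets fall into continuum many affine classes, so one formula for each class is too much to ask. The question is rather whether all formulas together suffice. We call the following statement \emph{affine completeness}.
\begin{quote}
Any two regular open subsets of $\R^n$ that satisfy the same formulas are affine equivalent.
\end{quote}
It asserts that the restrictions in the earlier theorems are not needed for the logic to recognise the affine shape of a region.

\paragraph{The focus of this article} We show that for $n\geq2$ affine completeness can be neither proved nor refuted in ZFC, provided ZFC is consistent. It is true in G\"odel's constructible universe $L$. It is false after adding a Cohen real, and false under projective determinacy (PD). The counterexamples are not pathological sets. In the plane they are unbounded convex regions that coincide with a rational polygon inside every disc.

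After fixing notation in Section \ref{sec:setup}, we determine in Section \ref{sec:expr} what can be expressed with a given number of quantifier blocks, from two upwards, when Boolean terms are allowed (Theorem \ref{thm:levels}). Section \ref{sec:two} contains the independence theorem (Theorem \ref{thm:main}). It also shows that the least number of blocks needed to determine all regions is never below three and that, given large cardinals, it can be any number from three onwards. In Section \ref{sec:three} we prove that affine completeness is the same statement in all dimensions $n\geq2$, that convex regions of $\R^3$ already carry its full strength, and that it is equivalent to a statement about second-order logic (Theorem \ref{thm:equiv}). Section \ref{sec:tame} identifies, among the hyperarithmetical affine-invariant classes of regions, those on which no set-theoretic difficulty arises. The regions of finite volume form one such class.

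\paragraph{Earlier work} Davis \cite{Davis} showed that a language with contact and convexity defines every affine-invariant analytical relation between regions. Theorem \ref{thm:levels} refines this level by level, and like his proof it reads a region in a quantified coordinate frame. The half-space and corner formulas and the constructions for addition and multiplication are adapted from \cite{Pratt,Trybus26}. The set-theoretic arguments of Section \ref{sec:two} follow the work on Fra\"iss\'e's question whether second-order equivalent countable structures are isomorphic. There Marek \cite{Marek} used the well-ordering of $L$, Ajtai \cite{Ajtai} used the homogeneity of Cohen forcing, and Saarinen, V\"a\"an\"anen and Woodin \cite{SVW} examined the effect of PD. Feldman \cite{Feldman} studies elementary equivalence of convex bodies in languages whose variables range over points. We know of no earlier work that settles affine completeness for unbounded regions.

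\section{General setup}\label{sec:setup}

Throughout, $n\geq2$. A \emph{region} is a subset of $\R^n$ equal to the interior of its closure. The regions form a complete Boolean algebra $RO(\R^n)$, in which $a\cdot b=a\cap b$ and $-a$ is the complement of the closure of $a$. Every open convex set is a region. We write $\bar a\sim\bar b$ if an invertible affine map takes the tuple $\bar a$ to the tuple $\bar b$. A relation between regions is \emph{invariant} if it is closed under $\sim$.

\begin{defn}
Let $\mf{R}^n=\langle RO(\R^n),\mf{conv},\leq,+,\cdot,-,0,1\rangle$, where $\leq$ is inclusion and $\mf{conv}$ holds of the convex regions.
\end{defn}

The Boolean operations are definable from $\leq$, so their presence matters only when quantifiers are counted. A $\Sigma_k$ formula is a prenex formula with $k$ alternating, possibly empty, blocks of quantifiers, the first existential. A $\Pi_k$ formula is the negation of one, and $\Sigma_\omega$ is the set of all formulas. Affine transformations are automorphisms of $\mf R^n$, so every formula defines an invariant relation.

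\begin{defn}
For $k\leq\omega$, we say that $\Sigma_k$ \emph{classifies} a class of regions, or of tuples of regions, if any two members that satisfy the same $\Sigma_k$ formulas in $\mf R^n$ are affine equivalent.
\end{defn}

Thus affine completeness says that $\Sigma_\omega$ classifies all regions.

We move examples to higher dimensions by taking cylinders. If $a,b\subseteq\R^m$ are non-empty regions containing no line, then
\begin{equation}\label{eq:cyl}
a\times\R^{n-m}\sim b\times\R^{n-m}\quad\text{if and only if}\quad a\sim b .
\end{equation}
Indeed, the directions of the lines inside either cylinder are exactly those of the second factor, so an equivalence between the cylinders descends to $\R^m$.

A \emph{box} is a product of $n$ non-empty bounded open intervals with rational ends. If $i$ is the Cantor number of the tuple $(d,u_1,v_1,w_1,\dots,u_n,v_n,w_n)\in\N^{3n+1}$, put
\[
B_i=\prod_{j=1}^n\Big(\frac{u_j-v_j}{d+1},\ \frac{u_j-v_j+w_j+1}{d+1}\Big).
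\]
This lists all boxes. The midpoints of segments from a box $B$ to a box $B'$ form a box $\mathrm{mid}(B,B')$. The \emph{code} of a region $a$ is $\hat a=\{i\mid B_i\subseteq a\}$, and a tuple is coded by interleaving the codes of its entries. A relation between regions is called arithmetical, $\Sigma^1_k$, $\Delta^1_1$ (hyperarithmetical) or Borel if the corresponding relation between codes is. The first three notions allow no set parameters unless we say \emph{boldface}. \emph{Analytical}, or $\Sigma^1_\omega$, means $\Sigma^1_k$ for some $k$.

\begin{lem}\label{lem:codes}
The set of codes, the primitives of $\mf R^n$ and the relation $\sim$ are arithmetical. The action of the affine group on codes is Borel.
\end{lem}

\begin{proof}
A set $X\subseteq\N$ is a code if and only if it consists of exactly those $i$ for which every box inside $B_i$ meets some $B_j$ with $j\in X$. Inclusion and product are inclusion and intersection of codes. A box lies in $-a$ if and only if it meets no box inside $a$. An open set is convex as soon as it is closed under midpoints, so $a$ is convex if and only if $\mathrm{mid}(B,B')\subseteq a$ for all boxes $B,B'\subseteq a$.

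For an affine transformation $\tau$, we have $\tau a\neq b$ if and only if $\tau B$ meets $B'$ for some boxes with $B\subseteq a$, $B'\subseteq -b$ or with $B\subseteq -a$, $B'\subseteq b$. So the action has a Borel graph. Each such pair of boxes excludes an open semialgebraic set of transformations. Let $K_m$ be the compact set of transformations whose coefficients lie in $[-m,m]$ and whose determinant has absolute value at least $1/m$. Then $a\sim b$ if and only if some $K_m$ is not covered by finitely many of the excluded sets. Whether given such sets cover $K_m$ is decidable, by Tarski's theorem on real closed fields. Tuples are treated in the same way.
\end{proof}

We also need three facts from set theory. A well-ordering $\preceq$ of $2^\N$ is \emph{$\Sigma^1_k$-good} if every $X$ has countably many predecessors and the relation ``$Z$ codes a sequence listing $\{Y\mid Y\preceq X\}$'' is $\Sigma^1_k$.

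\begin{description}
\item[(F1)] Boldface $\Sigma^1_1$ sets have the Baire property \cite[21.6]{KechrisBook}. If boldface $\Pi^1_j$ games are determined, then boldface $\Sigma^1_{j+1}$ sets have it too. Hence under PD all projective sets do \cite[6G]{Mosch}.
\item[(F2)] If a group of homeomorphisms of a Polish space has a dense orbit, then every set that is invariant under the group and has the Baire property is meagre or comeagre \cite[8.46]{KechrisBook}.
\item[(F3)] If $V=L$, there is a $\Sigma^1_2$-good well-ordering \cite[8F]{Mosch}. If $j\geq1$ and there are $j$ Woodin cardinals with a measurable cardinal above them, then the canonical inner model $M_j$ with $j$ Woodin cardinals exists. In $M_j$ there is a $\Sigma^1_{j+2}$-good well-ordering \cite{Steel}, and boldface $\Pi^1_j$ games are determined \cite{MS}.
\end{description}

\section{Expressivity in every dimension}\label{sec:expr}

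\paragraph{One block of quantifiers} A quantifier over regions is a quantifier over sets of numbers, so $\Sigma_k$ formulas define $\Sigma^1_k$ relations. This count is one too high, because the innermost block can be eliminated.

\begin{lem}\label{lem:exist}
Every $\Sigma_1$ formula defines an arithmetical relation in $\mf R^n$.
\end{lem}

\begin{proof}
It suffices to treat $\exists\bar y\,\psi(\bar a,\bar y)$, where $\psi$ is a conjunction of literals. Negative literals are witnessed by boxes. A negated equation or inclusion can be written as $s\neq0$, and this holds if and only if $B\leq s$ for some box $B$. Likewise $\lnot\mf{conv}(s)$ holds if and only if $B\leq s$, $B'\leq s$ and $B''\leq -s$ for some boxes with $B''\subseteq\mathrm{mid}(B,B')$. We choose all these boxes by number quantifiers placed in front, and treat them as constants.

Next replace each literal $\mf{conv}(s)$ by $z=s$, where $z$ is a new variable ranging over convex regions. What remains of $\psi$ can be written as one Boolean equation $t=0$. In any Boolean algebra $\exists y\,(t(y)=0)$ is equivalent to $t(0)\cdot t(1)=0$, and this removes the variables $\bar y$. After expanding in the new variables, the statement says that there are convex regions $z_1,\dots,z_m$ with
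\begin{equation}\label{eq:signs}
c_\sigma\cdot\prod_{i=1}^m\sigma_iz_i=0\qquad\text{for all }\sigma\in\{+,-\}^m ,
\end{equation}
where each $c_\sigma$ is a fixed Boolean combination of $\bar a$ and the chosen boxes.

We claim that such regions exist if and only if there are sets $Z_1,\dots,Z_m\subseteq\Q^n$ such that:
\begin{itemize}
\item[(i)] each $Z_i$ is closed under rational convex combinations;
\item[(ii)] for each $\sigma$, no rational point of $c_\sigma$ has pattern $\sigma$.
\end{itemize}
Here a point has \emph{pattern} $\sigma$ if it lies in $Z_i$ exactly when $\sigma_i=+$.

Suppose \eqref{eq:signs} holds. The boundaries of the $z_i$ are nowhere dense, so by Baire's theorem there are vectors $v_l\to0$ such that each set $\Q^n+v_l$ misses them all. Pass to a subsequence along which the truth value of $q+v_l\in z_i$ is eventually constant for each $q\in\Q^n$ and each $i$. Let $Z_i$ consist of the $q$ for which it is eventually true. Then (i) holds by convexity of $z_i$. If a rational point $q\in c_\sigma$ had pattern $\sigma$, then $q+v_l$ would lie in the product \eqref{eq:signs} for large $l$. So (ii) holds.

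Conversely, given the $Z_i$, let $z_i$ be the interior of the convex hull of $Z_i$. A rational point of this hull is a convex combination of affinely independent points of $Z_i$, necessarily with rational coefficients, so it belongs to $Z_i$. If a product in \eqref{eq:signs} were non-empty, it would contain a rational point lying on the boundary of none of the hulls. That point would have pattern $\sigma$, contrary to (ii). This proves the claim.

Each instance of (i) or (ii) constrains finitely many statements $q\in Z_i$, and the list of instances is arithmetical in $\bar a$ and the boxes. By propositional compactness, the sets $Z_i$ exist if and only if every finite part of the list is satisfiable. This is an arithmetical condition.
\end{proof}

\paragraph{Points and parallels} We now show that no further block is lost. This requires the usual coordinate constructions, carried out with attention to their quantifiers. By the separation theorem for convex sets, half-spaces are defined by
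\[
\mf{hs}(x):=\mf{conv}(x)\wedge\mf{conv}(-x)\wedge x\neq0\wedge x\neq1 .
\]
A \emph{corner} is a tuple of half-spaces $h_1,\dots,h_n$ all of whose $2^n$ \emph{cells} $\prod_i\pm h_i$ are non-empty. Write $h_i=\{\ell_i>0\}$ with $\ell_i$ affine. The tuple is a corner exactly when the linear parts of the $\ell_i$ are independent. Indeed, a dependence gives a non-trivial combination $\sum\lambda_i\ell_i$ equal to a constant $\leq 0$, and then a cell with the signs of the $\lambda_i$ is empty. A corner represents its vertex $p$, the common zero of the $\ell_i$. Being a corner is a quantifier-free condition, so a quantifier over points is just a block of region quantifiers of the same kind.

The vertex $p$ lies in the closure of a half-space $h=\{\ell>0\}$ if and only if some cell of the corner is included in $h$. For one direction, $p$ lies in the closure of every cell. For the other, write $\ell=\ell(p)+\sum\lambda_i\ell_i$ and take a cell with the signs of the $\lambda_i$. It follows that $p\in\partial h$, $p\in h$ and equality of points are quantifier-free.

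Two half-spaces are comparable under $\leq$ exactly when they are translates of each other. Write $pq\parallel p'q'$ if the vectors $q-p$ and $q'-p'$ are linearly dependent. This relation is $\Sigma_1$. It holds if and only if there are a corner $h_1,\dots,h_n$ and half-spaces $h'_i$ comparable with $h_i$ such that $p,q\in\partial h_i$ and $p',q'\in\partial h_i'$ for all $i<n$.

\paragraph{Addition and multiplication} A \emph{frame} is a tuple of points $o,e_1,\dots,e_n$ that do not all lie on the boundary of one half-space. This is a $\Pi_1$ condition. Fix a frame, use it as a parameter in all formulas, and take coordinates $x_1,\dots,x_n$ with respect to it. We identify a real number $t$ with the point of the first axis that has coordinate $t$. Numbers are then the points with $ot\parallel oe_1$. Since this condition is $\Sigma_1$, restricting a quantifier of either kind to numbers costs no alternation.

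Let $t^{(j)}$ be the point of the $j$th axis with coordinate $t$. For $j\geq2$ it is the unique $M$ with $oM\parallel oe_j$ and $tM\parallel e_1e_j$. For numbers $s,t,u$ one checks in coordinates that
\begin{align*}
u=s+t&\iff\exists M\,(e_2M\parallel oe_1\ \wedge\ sM\parallel oe_2\ \wedge\ Mu\parallel e_2t),\\
u=s\times t&\iff\exists M\,(M=s^{(2)}\ \wedge\ Mu\parallel e_2t).
\end{align*}
Put $H_j(t)=\{x_j>t\}$. Then $H_j(0)$ is the half-space that contains $e_j$ and has the other points of the frame on its boundary, and $H_j(t)$ is the half-space comparable with $H_j(0)$ that has $t^{(j)}$ on its boundary. So the field operations, the functions $H_j$, and the slabs
\[
S_j(s,t)=H_j(s)\cdot-H_j(t)
\]
all have $\Sigma_1$ graphs.

Call a relation \emph{simple} if, for arguments and parameters of the intended kinds, it has both a $\Sigma_1$ and a $\Pi_1$ definition. Simple relations are closed under Boolean combinations. They are also closed under substitution of total functions with $\Sigma_1$ graphs, since the value of such a function can be introduced by either quantifier. For example, $s\leq t$ is simple, being equivalent to $H_1(t)\leq H_1(s)$.

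\paragraph{Natural numbers, sets and functions} For a region $w$, consider the simple relation
\[
\mf{nat}(t):=\ t\geq0\ \wedge\ S_1(t,t+\tfrac12)\leq w\ \wedge\ S_1(t+\tfrac12,t+1)\leq-w .
\]
Call $w$ a \emph{ruler} if $\mf{nat}(0)$ and $\forall t\,(\mf{nat}(t)\to\mf{nat}(t+1))$. This is a $\Pi_1$ condition, and the union of the slabs $S_1(m,m+\frac12)$, $m\in\N$, satisfies it. For any ruler, $\mf{nat}$ defines $\N$. It holds on $\N$ by induction, and if $m<t<m+1$ with $m\in\N$, then $S_1(t,t+\frac12)$ meets $S_1(m+\frac12,m+1)$, which lies in $-w$. Fix a ruler as a further parameter. The function $i\mapsto B_i$ now has a $\Sigma_1$ graph, so the relation $i\in\hat a$, read in the chosen frame, is simple.

A region $y$ \emph{names the set} $\{m\in\N\mid S_1(m,m+1)\leq y\}$. Every subset of $\N$ is named by a sum of slabs, and membership in the named set is simple.

Let $C(m,l)=S_1(m,m+1)\cdot S_2(l,l+1)$. A region $y$ \emph{names a function} if, for every $m\in\N$,
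\[
y\cdot S_1(m,m+1)\cdot H_2(0)\neq0
\]
and $y$ meets $C(m,l)$ for at most one $l\in\N$. This is a $\Pi_1$ condition, because the displayed inequation asserts the existence of a value without using a quantifier. The function named has the simple graph $y\cdot C(m,l)\neq0$. Every $f:\N\to\N$ is named, by $\sum_m C(m,f(m))$.

\begin{thm}\label{thm:levels}
Let $n\geq2$ and $k\geq1$. A relation between regions is defined in $\mf R^n$ by a $\Sigma_{k+1}$ formula if and only if it is invariant and $\Sigma^1_k$.
\end{thm}

\begin{proof}
By Lemma \ref{lem:exist}, the innermost block of a $\Sigma_{k+1}$ formula, together with the matrix, defines an arithmetical relation. The remaining $k$ blocks make the relation $\Sigma^1_k$.

For the converse, first consider a $\Sigma^1_1$ statement about some sets of numbers. By Skolemisation it has the form $\exists\bar f\,\forall\bar m\,\theta$, where $\theta$ is quantifier-free in $0,1,+,\times,=$, the functions $\bar f$ and membership in the given sets. The injective polynomial $(x+y)^2+x$ allows us to take the functions unary. Suppose each given set is the code of a region or is named by a region, and let the regions $\bar y$ name $\bar f$. Then $\theta$ is simple, and the statement becomes
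\[
\exists\bar y\,\big(\bar y\text{ name functions}\ \wedge\ \forall\bar m\,(\mf{nat}(\bar m)\to\theta)\big),
\]
which is $\Sigma_2$. By negation, $\Pi^1_1$ statements become $\Pi_2$.

A $\Sigma^1_k$ definition of a relation $R$ consists of $k-1$ alternating set quantifiers followed by a $\Sigma^1_1$ or $\Pi^1_1$ statement. Replacing these set quantifiers by quantifiers over regions that name sets, we get a $\Sigma_{k+1}$ formula $\rho$. Given a frame and a ruler, $\rho$ holds of $\bar a$ exactly when $\tau\bar a\in R$, where $\tau$ takes the frame to the standard one. If $R$ is invariant, this is equivalent to $\bar a\in R$. So $R$ is defined by ``there are a frame and a ruler for which $\rho$ holds''. The conditions on frames and rulers are $\Pi_1$ and $k+1\geq2$, so this formula is again $\Sigma_{k+1}$.
\end{proof}

\section{Two dimensions}\label{sec:two}

\paragraph{Polygons inscribed in a parabola} For $X\subseteq\Z$, consider the infinite polygonal line whose consecutive vertices are the points $(t,t^2)$ with $t\in\Z\cup(X+\frac12)$. Let $P_X$ be the set of points strictly above it. This is a convex region containing no line. It determines $X$, and its code is an arithmetical function of $X$. Two properties of this family matter.

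First, $P_X\sim P_{X+1}$. The affine map $(x,y)\mapsto(x+1,\,y+2x+1)$ takes $(t,t^2)$ to $(t+1,(t+1)^2)$, and so takes one region to the other.

Second, for each $X$ there are only countably many $Y$ with $P_X\sim P_Y$. An equivalence takes vertices to vertices and is determined by the images of three of them, and all vertices lie in one fixed countable set.

For $n>2$ we write $P_X$ for the cylinder over this region. By \eqref{eq:cyl} both properties persist.

\paragraph{Affine completeness} We can now prove the main result.

\begin{thm}\label{thm:main}
Let $n\geq2$.
\begin{enumerate}
\item $\Sigma_2$ does not classify the convex regions of $\R^n$.
\item If $V=L$, then $\Sigma_3$ classifies all tuples of regions.
\item Let $j\geq1$, and assume the large cardinals of {\rm(F3)}. In $M_j$, $\Sigma_{j+3}$ classifies all tuples of regions, while $\Sigma_{j+2}$ does not classify the convex regions.
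\item Under PD, and also in every extension by one Cohen real, $\Sigma_\omega$ does not classify the convex regions.
\end{enumerate}
In particular, if ZFC is consistent, then affine completeness and its restriction to convex regions are both independent of ZFC.
\end{thm}

\begin{proof}
Suppose that boldface $\Sigma^1_k$ sets have the Baire property. For a $\Sigma_{k+1}$ formula $\phi$, the set
\[
\{X\in2^\Z\mid\mf R^n\models\phi[P_X]\}
\]
is $\Sigma^1_k$ by Theorem \ref{thm:levels}, and it is invariant under the shift. By (F2) it is meagre or comeagre. There are countably many formulas, so on a comeagre set of $X$ all the regions $P_X$ satisfy the same $\Sigma_{k+1}$ formulas. A comeagre set is uncountable, so these regions are not all affine equivalent. If all projective sets have the Baire property, the argument applies to all formulas at once. With (F1) and (F3), this proves (1), the negative half of (3), and (4) under PD.

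Now suppose there is a $\Sigma^1_k$-good well-ordering. Let $\mu(\bar a)$ be the least code of a tuple affine equivalent to $\bar a$. Then $X=\mu(\bar a)$ holds if and only if $X$ codes a tuple equivalent to $\bar a$ and there is a listing of $\{Y\mid Y\preceq X\}$ in which no entry different from $X$ does so. By Lemma \ref{lem:codes} this is $\Sigma^1_k$. Hence each relation $\{\bar a\mid i\in\mu(\bar a)\}$ is invariant and $\Sigma^1_k$, and is defined by a $\Sigma_{k+1}$ formula. Tuples that agree on all these formulas have the same value of $\mu$, so they are affine equivalent. With (F3), this proves (2) and the positive half of (3).

Finally, let $X$ be generic over $V$ for the finite partial functions from $\Z$ to $2$. Let $\phi$ be any formula, and suppose that a condition $p$ forces $\mf R^n\models\phi[P_X]$. Shifting the generic set changes neither the extension nor the affine class of $P_X$, so every shift of $p$ forces the same statement. Any condition is compatible with a sufficiently distant shift of $p$. Hence the empty condition decides, for every $\phi$, whether $P_X$ satisfies it. For each $Y\subseteq\Z$ in $V$, the symmetric difference $X\triangle Y$ is also generic, and $V[X\triangle Y]=V[X]$. So in $V[X]$ all the regions $P_{X\triangle Y}$ satisfy the same formulas. Cohen forcing preserves cardinals, so there are uncountably many of them, and they are not all affine equivalent.
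\end{proof}

The last argument uses nothing about $\phi$ except that it expresses an affine-invariant property without parameters. In a Cohen extension, therefore, higher-order quantifiers do not restore affine completeness either.

\paragraph{Single formulas} The affine-complete formulas of \cite{Pratt,Trybus26} suggest a second question. Call a formula $\phi(x)$ \emph{complete} if it is satisfiable in $\mf R^n$ and all its solutions satisfy the same formulas. Every satisfiable affine-complete formula is complete. The converse is again independent of ZFC, but this time PD is on the positive side, as it is for second-order sentences with countable models \cite{SVW}.

\begin{thm}
Let $n\geq2$. If $V=L$ or PD holds, then every complete formula is affine-complete. In the extension of $L$ by one Cohen real, some complete formula is not.
\end{thm}

\begin{proof}
For $V=L$, use Theorem \ref{thm:main}(2). Under PD every non-empty analytical subset of $2^\N$ has an analytical member \cite[6C]{Mosch}. So a complete formula $\phi$ has a solution $a$ with analytical code. The affine class of $a$ is analytical, and by Theorem \ref{thm:levels} it is defined by a formula. Since $\phi$ is complete, all its solutions satisfy that formula.

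Let $X$ be Cohen generic over $L$, and work in $L[X]$. Consider the affine images of the regions $P_Y$ such that $Y$ is Cohen generic over $L$ and every real lies in $L[Y]$. They form an invariant analytical class, defined by some formula $\phi$. For each such $Y$ we have $L[Y]=L[X]$, so $P_Y$ satisfies exactly the formulas forced by the empty condition. Thus $\phi$ is complete. It is satisfied by all $P_{X\triangle Z}$ with $Z\in L$, so it is not affine-complete.
\end{proof}

\paragraph{The rational model} The same polygons show, in ZFC alone, that the results on rational polytopes do not survive a small enlargement of the domain.

\begin{prop}
For $n\geq2$ there is a countable substructure of $\mf R^n$, containing all rational polytopes and closed under rational affine transformations, in which two inequivalent convex regions satisfy the same formulas.
\end{prop}

\begin{proof}
Let $\mf M_{X,Y}$ be generated by the rational half-spaces and the rational affine images of $P_X$ and $P_Y$. Its elements are the values of a fixed countable list of terms, so each set $A_\phi=\{(X,Y)\mid\mf M_{X,Y}\models\phi[P_X]\}$ is Borel. It is invariant under shifts of $X$ and of $Y$, hence meagre or comeagre. So for comeagre many pairs, $(X,Y)$ and $(Y,X)$ lie in the same sets $A_\phi$. As $\mf M_{X,Y}=\mf M_{Y,X}$, this says that $P_X$ and $P_Y$ satisfy the same formulas there. The pairs with $P_X\sim P_Y$ form a Borel set with countable sections, which is meagre.
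\end{proof}

\section{Three dimensions and beyond}\label{sec:three}

Affine logics of different dimensions have different theories \cite{Trybus26}, so one might expect a separate completeness problem in each dimension. We show that there is only one.

Write $E\leq_B F$ if there is a Borel \emph{reduction} of the equivalence relation $E$ to $F$, that is, a Borel map $f$ with $x\mathrel{E}y\iff f(x)\mathrel{F}f(y)$. Let $\Gamma$ be the free group on two generators, and let $E_\infty$ be the orbit relation of its shift action on $2^\Gamma$. We use the following results.

\begin{description}
\item[(F4)] The orbit relation of a Borel action of a locally compact Polish group on a standard Borel space is Borel reducible to a Borel equivalence relation with countable classes \cite{Kechris92}, and hence to $E_\infty$ \cite{DJK}.
\item[(F5)] Isomorphism of finitely generated groups with domain $\N$ is Borel reducible to $E_\infty$, and conversely \cite{TV}.
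\end{description}

\begin{lem}\label{lem:universal}
$E_\infty$ is Borel reducible to affine equivalence of regions of $\R^n$ for $n\geq2$, and to affine equivalence of convex regions of $\R^n$ for $n\geq3$.
\end{lem}

\begin{proof}
The regions constructed below contain no lines, so by \eqref{eq:cyl} it suffices to treat $n=2$ and $n=3$.

\emph{Regions in the plane.} Let $\alpha(x,y)=(x+4y,y)$ and $\beta(x,y)=(x,y+4x)$. A non-zero power of $\alpha$ maps $\{|x|<2|y|\}$ into $\{|x|>2|y|\}$, and the same holds for $\beta$ with $x$ and $y$ exchanged. So every non-empty reduced word in $\alpha,\beta$ maps the square $D=(1,2)^2$ into $\{|x|>2|y|\}\cup\{|y|>2|x|\}$, which misses $D$. Thus $\alpha$ and $\beta$ generate a copy of $\Gamma$, and the sets $gD$, $g\in\Gamma$, are pairwise disjoint.

Choose open convex quadrilaterals $Q_0,Q_1$ with closures in $D$. Let the diagonals of $Q_0$ divide each other in the ratios $1:2$ and $1:3$, and those of $Q_1$ in the ratios $1:2$ and $1:4$. Then $Q_0\not\sim Q_1$, and neither has an affine symmetry other than the identity. For $X\in2^\Gamma$ put
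\[
r_X=\bigcup_{g\in\Gamma}gQ_{X(g)} .
\]
This set is a region. Indeed, an open disc inside its closure meets some $gQ_{X(g)}$. The disc contains no boundary point of that quadrilateral, since near such a point there are points of $gD$ outside the closure of $r_X$. So the disc lies in $gQ_{X(g)}$.

The map $X\mapsto r_X$ is Borel and injective, and $gr_X=r_{gX}$. Suppose $\tau r_X=r_Y$. Then $\tau$ takes the component $Q_{X(1)}$ to some component $gQ_{Y(g)}$. By the choice of the quadrilaterals $\tau=g$, and so $Y=gX$.

\emph{Convex regions in space.} Let $K=\{z>\sqrt{1+x^2+y^2}\}$. Its boundary is the hyperboloid model of the hyperbolic plane, whose isometries extend to linear maps of $\R^3$. The convex hull of a closed hyperbolic disc is a cap cut from the closure of $K$ by a plane. The cap lies in the cone over the disc, so disjoint discs have disjoint caps. For a locally finite family $\mathcal D$ of disjoint closed discs, let $K_{\mathcal D}$ be the convex region obtained by removing their caps from $K$. The extreme points of its closure are the points of $\partial K$ outside the interiors of the discs.

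An affine map from $K_{\mathcal D}$ onto $K_{\mathcal D'}$ therefore takes an open piece of $\partial K$ into $\partial K$. So it preserves the irreducible polynomial $z^2-x^2-y^2-1$ up to a factor. Comparing linear and constant terms shows that the map is linear and the factor is $1$. Hence it is a hyperbolic isometry, and it takes $\mathcal D$ to $\mathcal D'$.

Realise $\Gamma$ as a discrete group of hyperbolic isometries. Choose a disc $D$ so small that the distance between any two of its translates exceeds its diameter. Fix three non-collinear points inside $D$ and four distinct small radii $\rho_0,\dots,\rho_3$. For $i=0,1$, let $T_i$ consist of the discs around these points with radii $\rho_i,\rho_2,\rho_3$. The radii are chosen so that these discs are disjoint and lie in $D$. Put $\mathcal D_X=\bigcup_g gT_{X(g)}$, so that $g\mathcal D_X=\mathcal D_{gX}$. By the choice of $D$, an isometry taking $\mathcal D_X$ to $\mathcal D_Y$ takes $T_{X(1)}$ to a single triple $gT_{Y(g)}$. It preserves radii, so it agrees with $g$ at the three centres and therefore equals $g$. Thus $Y=gX$. So the Borel map $X\mapsto K_{\mathcal D_X}$ is a reduction.
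\end{proof}

Say that an equivalence relation $E$ is \emph{$\Sigma^1_k$-separated} if, for any two inequivalent points, some $\Sigma^1_k$ union of $E$-classes contains exactly one of them. In the next theorem $\Sigma_{k+1}$ is read as $\Sigma_\omega$ when $k=\omega$.

\begin{thm}\label{thm:equiv}
For $2\leq k\leq\omega$, the following are equivalent in ZFC.
\begin{itemize}
\item[(a)] For some $n\geq2$, $\Sigma_{k+1}$ classifies the regions of $\R^n$.
\item[(b)] For some $n\geq3$, $\Sigma_{k+1}$ classifies the convex regions of $\R^n$.
\item[(c)] For every $n\geq2$, $\Sigma_{k+1}$ classifies all tuples of regions of $\R^n$.
\item[(d)] $E_\infty$ is $\Sigma^1_k$-separated.
\end{itemize}
For $k=\omega$ they are also equivalent to the following.
\begin{itemize}
\item[(e)] Finitely generated groups that satisfy the same second-order sentences are isomorphic.
\end{itemize}
\end{thm}

\begin{proof}
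Let $E\leq_BF$ be arithmetical equivalence relations on arithmetical subsets of $2^\N$. We first show that if $F$ is $\Sigma^1_k$-separated, then so is $E$. Describe a Borel map into $2^\N$ by a sequence of Borel codes, one for each coordinate. Describing a reduction of $E$ to $F$ is a $\Pi^1_1$ property of this sequence. Every non-empty $\Sigma^1_2$ set has a $\Delta^1_2$ member \cite[4E]{Mosch}, so there is a reduction with $\Delta^1_2$ graph. As $k\geq2$, the preimage under it of a $\Sigma^1_k$ union of $F$-classes is a $\Sigma^1_k$ union of $E$-classes. These preimages separate $E$.

By Theorem \ref{thm:levels}, each of (a), (b) and (c) says that affine equivalence on the class in question is $\Sigma^1_k$-separated. These relations are arithmetical by Lemma \ref{lem:codes}. So Lemma \ref{lem:universal} shows that (a) and (b) each imply (d), and (F4) shows that (d) implies (c). Clearly (c) implies (a) and (b).

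Finite groups play no role in (e), as each is determined by one sentence. The multiplication tables of finitely generated groups on $\N$ form an arithmetical set. Isomorphism between them is arithmetical too, since an isomorphism is determined by the images of finitely many generators. A set of tables is defined by a second-order sentence exactly when it is analytical and closed under isomorphism, because such a sentence can quantify over all ways of ordering the domain in type $\omega$. So (e) says that isomorphism is $\Sigma^1_\omega$-separated. By (F5), this is equivalent to (d).
\end{proof}

\section{Well-behaved regions}\label{sec:tame}

The choice of a well-behaved class of regions is usually made on informal grounds. If the aim is that the logic should recognise affine shape, there is an exact criterion. Call an invariant class \emph{smooth} if there is a Borel map $f$ from it to $2^\N$ such that $a\sim b\iff f(a)=f(b)$. Let $E_0$ be the relation of differing in finitely many places on $2^\N$. We use the effective form of the dichotomy of Harrington, Kechris and Louveau \cite{HKL}.

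\begin{description}
\item[(F6)] A $\Delta^1_1$ equivalence relation on $2^\N$ either has a $\Delta^1_1$ reduction to equality on $2^\N$, or admits a continuous reduction of $E_0$ to it.
\end{description}

\begin{thm}\label{thm:smooth}
Let $n\geq2$, and let $\mathcal C$ be an invariant $\Delta^1_1$ class of regions. Then $\Sigma_2$ classifies $\mathcal C$ if and only if $\mathcal C$ is smooth. Under PD, and in every extension by one Cohen real, $\Sigma_\omega$ classifies $\mathcal C$ only if $\Sigma_2$ already does.
\end{thm}

\begin{proof}
Apply (F6) to affine equivalence on $\mathcal C$, with the rest of $2^\N$ as one further class. If $f$ is a $\Delta^1_1$ reduction to equality, then $\mathcal C$ is smooth. The sets $\{a\in\mathcal C\mid i\in f(a)\}$ are then defined by $\Sigma_2$ formulas, by Theorem \ref{thm:levels}, and these formulas classify $\mathcal C$.

Otherwise let $g$ be a continuous reduction of $E_0$. It maps all but countably many points into $\mathcal C$. Take countably many invariant sets whose preimages under $g$ have the Baire property. By (F2), applied to finite changes, membership of $g(X)$ in all of them is constant on a comeagre set of $X$. So they fail to separate some inequivalent members of $\mathcal C$. By (F1) and Theorem \ref{thm:levels}, $\mathcal C$ is not smooth, $\Sigma_2$ does not classify it, and under PD neither does $\Sigma_\omega$.

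For a Cohen extension $V[X]$, the hypotheses on $\mathcal C$ also hold in $V$, by Shoenfield absoluteness. Apply (F6) there. The map $f$ or $g$ remains a reduction in $V[X]$, since that is a $\Pi^1_1$ property. In the first case $\Sigma_2$ classifies $\mathcal C$. In the second, repeat the forcing argument of Theorem \ref{thm:main}, with $g(X)$ for $P_X$ and finite changes for shifts.
\end{proof}

Boundedness is not the dividing line, as the following example shows.

\begin{prop}
Let $n\geq2$, and let $a$ be a region of finite volume. Every region that satisfies the same $\Sigma_2$ formulas as $a$ is affine equivalent to $a$.
\end{prop}

\begin{proof}
Let $b$ be such a region. We may assume that $a$, and hence $b$, is non-empty. Write $|\cdot|$ for volume. For a finite union of boxes $U$ and a rational $\varepsilon>0$, the property of having an affine image $c$ with $|c\triangle U|<\varepsilon$ is invariant and $\Sigma^1_1$. So it is defined by a $\Sigma_2$ formula. Approximating $a$ by such unions, we obtain affine transformations $\tau_i$ with $|\tau_ib\triangle a|\to0$. In particular $b$ has finite volume, and $|\det\tau_i|\to|a|/|b|$.

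Choose balls $D$ and $D'$ containing nine tenths of the volume of $b$ and of $a$ respectively. Then $|\tau_iD\cap D'|\geq|a|/2$ for large $i$. So the ellipsoids $\tau_iD$ meet $D'$, and their shortest axes are bounded away from zero. Their volumes are bounded, so their longest axes are bounded too. Hence a subsequence of the $\tau_i$ converges to an invertible affine map $\tau$, and $|\tau b\triangle a|=0$. The open sets $\tau b\cdot-a$ and $a\cdot-\tau b$ have volume zero, so they are empty, and $\tau b=a$.
\end{proof}

\section{Open Problems}

Convex regions give the full strength of affine completeness from three dimensions upwards. For convex regions of the plane we have proved independence, but we do not know whether this case implies the general one. A model separating them would show a new kind of difference between the second and the third dimension.

Large cardinals were not needed for independence, but we used them to obtain models in which exactly $4,5,\dots$ blocks of quantifiers are required. It would be good to know whether such models can be obtained from the consistency of ZFC alone. Finally, our counts of quantifiers rely on Boolean terms. We have not determined the corresponding numbers for the language with only $\leq$ and $\mf{conv}$.

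\end{document}
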